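\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,bm,amsmath,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Bayes-Optimal Orthogonal AMP for Prescribed Singular Values and Unknown Ergodic Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ma and Ping showed that the state evolution (SE) of optimized orthogonal approximate message passing (OAMP) converges to a solution of the replica equation, for a known IID prior and a unitarily-invariant matrix. When there are several solutions, OAMP stops at the worst one, which can be far from the predicted minimum mean-squared error (MMSE).

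We close this gap by changing only the right singular vectors of the matrix. For any bounded list of singular values with a limiting distribution, we construct matrices with exactly these singular values on which the error of OAMP approaches the value at the global minimizer of the replica potential. We prove that this value is also the limiting MMSE for these matrices. The result holds for every stationary ergodic source of finite variance and all but countably many noise levels. Neither the matrix nor the algorithm uses the law of the source. On unitarily-invariant matrices, the same algorithm extends the theorem of Ma and Ping to unknown ergodic sources.
\end{abstract}

\section{Introduction}
We study the estimation of $\bm x\in\mathbb R^N$ from
\begin{equation}\label{model}
\bm y=\bm{Ax}+\bm\nu,\qquad \bm\nu\sim\mathcal N(\bm 0,\sigma^2\bm I),
\end{equation}
where $\bm A\in\mathbb R^{M\times N}$ and $\sigma>0$ are known, $\bm A,\bm x,\bm\nu$ are independent, and $N$ is large.

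OAMP \cite{MP} alternates between a de-correlated linear estimator (LE) and a divergence-free non-linear estimator (NLE). For a known IID prior, Ma and Ping found the best LE and NLE. They proved that the resulting SE is monotone and that its limit solves the replica equation of \cite{TCVS}; see \cite[Theorem 3]{MP}. The SE was later justified for unitarily-invariant matrices \cite{RSF,Tak20}. The replica prediction for the MMSE has been proved for Gaussian matrices \cite{RP,BMDK}, for certain products with a Gaussian factor \cite{BMMK}, and for unitarily-invariant matrices under a high-temperature condition \cite{LFSW}.

Even where the prediction is correct, OAMP need not be optimal. The prediction selects the solution that minimizes a potential, while OAMP selects the solution with the largest error. For Gaussian matrices, no general first-order method with a bounded number of iterations does better \cite{CMW}.

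The known remedy is spatial coupling \cite{KMSSZ,DJM}. With coupled Gaussian matrices, AMP reaches the replica value of the Gaussian ensemble \cite{YJNP,BMDK}. Coupled orthogonal blocks were studied by the replica method in \cite{WW}. The closest result is due to Takeuchi \cite{Tak24}, who analyzed OAMP with independent, overlapping, right-orthogonally invariant row sections and showed that it attains the information-theoretic compression limit. In these designs the spectrum of the whole matrix is a by-product of the coupling. For example, rows in different sections are not orthogonal. To our knowledge, no previous construction lets message passing reach the replica value of an arbitrary prescribed spectrum.

The prior is a second restriction. Parametric priors can be learned during the iteration \cite{FSRS}, and SE is available for given non-separable denoisers \cite{FPRSS}. For unknown stationary ergodic sources, the behavior of AMP with a universal denoiser was conjectured in \cite{MZB}. Universal noiseless recovery of mixing sources was proved in \cite{JP}, without an efficient algorithm.

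This paper makes the following contributions.
\begin{itemize}
\item We define a block version of OAMP that does not use the law of the source, and prove its SE for every stationary ergodic source of finite variance. With one block, this extends \cite[Theorem 3]{MP} on the original matrix ensemble (Theorem~\ref{thm:se}).
\item For arbitrary bounded singular values, we construct right singular vectors for which this SE reaches the global minimizer of the replica potential. No pilots, extra measurements or extra power are needed.
\item We prove that the algorithm is asymptotically Bayes-optimal on these matrices, however many solutions the replica equation has. This and the previous item form our main result, Theorem~\ref{thm:main}.
\end{itemize}
The matrices in Theorem~\ref{thm:main} are not unitarily invariant, and we make no claim about the MMSE of the unitarily-invariant ensemble. Our results are asymptotic and give no rates.

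Several tools are borrowed. Conditioning on a Haar matrix follows \cite{RSF,Tak20}, and OAMP with several independently rotated blocks appears in \cite{CYFCL}. Fitting a divergence-free NLE to the data follows \cite{XMY}. Comparing a fixed-point profile with its shift is the idea of \cite{DJM,YJNP}. The converse is an area argument as in \cite{MT,BMDK}. The new ingredients are a Toeplitz coupling with prescribed spectrum and a determinant inequality that controls the shift without smoothness assumptions on the source.

\textit{Notations:} Vectors and matrices are in boldface, $\otimes$ is the Kronecker product, $\succeq$ is the positive semidefinite order, and $\bm e_z$ is a coordinate vector. For random vectors in $\mathbb R^n$, $\bm u\simeq\bm u'$ means $\|\bm u-\bm u'\|^2/n\to0$ in probability. We set $1/\infty=0$ and $1/0=\infty$.

\section{OAMP}
\subsection{Assumptions and Transfer Functions}
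\begin{assumption}
The vector $\bm x$ is a segment of a stationary ergodic process $X=(X_i)_{i\in\mathbb Z}$ with $\E X_0=0$ and $\E X_0^2=1$.
\end{assumption}
\begin{assumption}
The eigenvalues $d_1\le\dots\le d_N$ of $\bm A^\T\bm A$ are deterministic and bounded by a constant $d_{\max}$. Their empirical law converges weakly to a law $\mu$ with positive mean.
\end{assumption}

Write $\rho=1/\sigma^2$ and $\lambda=\rho d$ with $d\sim\mu$. Let $Q$ be the quantile function of $\mu$, with $Q(u)=0$ for $u\le0$.

For $\gamma>0$, let $R=X+\gamma^{-1/2}Z$, where $Z$ is an independent IID standard Gaussian process. Define
\begin{equation}
m(\gamma)=\E(X_0-\E\{X_0|R\})^2,\qquad
\Omega(\gamma)=\frac1{m(\gamma)}-\gamma,\qquad
\mathcal I(\gamma)=\frac12\int_0^\gamma m(u)\,\dd u ,
\end{equation}
with $m(0)=1$. We will use the I-MMSE relation \cite{GSV}: in a vector Gaussian channel with finite input power, the derivative of the mutual information in the signal-to-noise ratio (SNR) is half the MMSE. Together with martingale convergence, it shows that $\mathcal I(\gamma)$ is the mutual information rate between $X$ and $R$.

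An observation at SNR $\gamma+\delta$ is equivalent to two independent observations at SNRs $\gamma$ and $\delta$. Linearly combining the conditional mean from the first with the raw sample from the second gives $1/m(\gamma+\delta)\ge1/m(\gamma)+\delta$. Thus $\Omega$ is nondecreasing, with values in $[1,\infty]$. For IID sources $m$ is positive and continuous. We assume neither property in general.

For $a\in[1,\infty]$, the functions associated with the LE are
\begin{equation}
G(a)=\E\frac1{a+\lambda},\qquad \Gamma(a)=\frac1{G(a)}-a,\qquad \Gamma(\infty)=\E\lambda .
\end{equation}

\subsection{State Evolution for OAMP}
We use the precisions $a=1/v^2$ and $\gamma=1/\tau^2$ in place of the variances in \cite{MP}. The optimized SE is then $\gamma^t=\Gamma(a^t)$, $a^{t+1}=\Omega(\gamma^t)$, with $a^0=1$. We call $(a,\gamma)$ a \emph{solution} if $\gamma=\Gamma(a)$ and $a=\Omega(\gamma)$. The R-transform $\mathcal R$ of the law of $\lambda$ satisfies $\Gamma(a)=\mathcal R(-G(a))$. Every solution therefore has $m(\gamma)=G(a)$ and obeys the replica equation
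\begin{equation}\label{replica}
\gamma=\mathcal R(-m(\gamma)).
\end{equation}

\begin{theorem}[{\cite[Theorem 3]{MP}}]\label{thm:MP}
For an IID source, the precisions $a^t$ and $\gamma^t$ are nondecreasing, and the limit of $\gamma^t$ satisfies \eqref{replica}.
\end{theorem}

\subsection{The Replica Potential}
Define
\begin{equation}\label{pot}
F(a)=\sup_{\gamma\ge0}\Big\{\mathcal I(\gamma)+\frac12\E\log\frac{a+\lambda}{a+\gamma}\Big\},\qquad a\in[1,\infty],
\end{equation}
where the logarithm is zero for $a=\infty$.

\begin{lemma}\label{lem:pot}
(i) $F$ is continuous from $[1,\infty]$ to $[0,\infty]$ and finite for $a<\infty$. Its smallest and largest global minimizers, $a^-$ and $a^+$, coincide for all but countably many $\sigma$.

(ii) If $a=\Omega(\gamma)$, then $\gamma$ attains the supremum in \eqref{pot}. At a solution,
\begin{equation}\label{free}
F(a)=\mathcal I(\gamma)-\frac{\gamma m(\gamma)}2+\frac12\int_0^{m(\gamma)}\mathcal R(-u)\,\dd u .
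\end{equation}

(iii) If $m$ is continuous on $(0,\infty)$, then $(a,\Gamma(a))$ is a solution for every global minimizer $a$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:pot}.
\end{IEEEproof}

For IID sources, the replica method selects the solution that minimizes the right side of \eqref{free} \cite{TCVS,BMMK}. So when $F$ has a unique minimizer $a^\star$, the predicted MMSE is $G(a^\star)$.

\subsection{Limitation of OAMP}\label{sec:limit}
By monotonicity, $a^t$ never passes the smallest solution. This can be costly. Let $\alpha=\mu((0,\infty))<1$, and suppose that $\gamma_0m(\gamma_0)\ge\alpha$ for some $\gamma_0$. Then
\[
\Gamma(a)\le\frac{\alpha a}{1-\alpha},\qquad \Omega(\gamma_0)\le\frac{(1-\alpha)\gamma_0}{\alpha}.
\]
Induction gives $\gamma^t\le\gamma_0$, so the error stays at least $m(\gamma_0)$ at every noise level. For a binary source this happens for all small $\alpha$. Yet Proposition~\ref{prop:dim} below shows that $G(a^-)\to0$ as $\sigma\to0$ for every $\alpha>0$.

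\section{Block OAMP}
\subsection{Matrix Structure}
Let $N=nL$, and split each vector into $L$ consecutive blocks of length $n$, indexed by $z$. Let $\bm\Sigma$ be any fixed $M\times N$ matrix with $\bm\Sigma^\T\bm\Sigma=\diag(d_1,\dots,d_N)$. It includes the left singular vectors, and $M$ is unrestricted. We take
\begin{equation}\label{matrix}
\bm A=\bm\Sigma\bm U^\T,\qquad \bm U=\diag(\bm U_1,\dots,\bm U_L)\,(\bm O\otimes\bm I_n).
\end{equation}
Here the $\bm U_z$ are independent $n\times n$ Haar orthogonal matrices, and the \emph{coupling matrix} $\bm O$ is a fixed $L\times L$ orthogonal matrix. Since $\bm U$ is orthogonal, $\bm A$ has exactly the prescribed singular values. The case $L=1$ is the ensemble of \cite{MP}, whose left singular vectors play no role.

\subsection{Block De-correlated Linear Estimator}
The LE receives an estimate $\bm s$ and one precision $\hat a_z$ per block. Put $\bm D=\diag(\hat a_1,\dots,\hat a_L)\otimes\bm I_n$ and $\bm C=(\bm D+\rho\bm A^\T\bm A)^{-1}$. Let $c_z$ be the mean diagonal entry of $\bm C$ in block $z$. The LE computes
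\begin{equation}\label{LE}
\hat{\bm x}=\bm s+\rho\,\bm C\bm A^\T(\bm y-\bm{As}),\qquad
\bm r_z=\bm s_z+\frac{\hat{\bm x}_z-\bm s_z}{1-\hat a_zc_z},\qquad
\hat\gamma_z=\frac1{c_z}-\hat a_z .
\end{equation}
This is the optimal LE of \cite{MP}, with the trace normalization applied in each block.

\subsection{Blind Divergence-free Estimator}
Let $g_1,g_2,\dots$ enumerate the functions $1$, $\cos(\sum_i\omega_ir_i)$ and $\sin(\sum_i\omega_ir_i)$ of a sequence $(r_i)_{i\in\mathbb Z}$. Here $\omega$ runs over the nonzero, finitely supported rational sequences, up to sign. Write $\partial_0$ for the derivative in $r_0$, and fix a dictionary size $J$.

Given a block $\bm r_z$, evaluate $g_j$ on its $n$ cyclic shifts to form a vector $\bm g_j$. Let $\delta_j$ be the average of $\partial_0g_j$ over these shifts. The NLE returns
\begin{equation}\label{NLE}
\bm s_z=\text{projection of $\bm r_z$ onto }\mathrm{span}\{\bm g_j-\delta_j\bm r_z:j\le J\},\qquad
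\frac1{\hat a_z}=\frac{\|\bm r_z-\bm s_z\|^2}n-\frac1{\hat\gamma_z},
\end{equation}
with the last quantity clipped to $[1/n,1]$. This is one least-squares fit, and it does not involve the law of $X$.

\subsection{Block OAMP Algorithm and SE}
Start from $\bm s=\bm 0$ and $\hat a_z=1$, and alternate \eqref{LE} and \eqref{NLE}. The output $\hat{\bm x}^t$ of iteration $t=0,1,\dots$ is the vector $\hat{\bm x}$ in \eqref{LE}. Each iteration takes polynomially many operations.

For $\xi\in(0,1)$ and $\bm a\in[1,\infty)^L$, define
\begin{gather}
\bm B(\xi)=\bm O\,\diag\Big(Q\Big(\frac{\ell-1+\xi}L\Big)\Big)_{\ell=1}^L\bm O^\T,\qquad
\bm C(\xi;\bm a)=(\diag(\bm a)+\rho\bm B(\xi))^{-1},\\
\Gamma_z(\bm a)=\Big(\int_0^1C_{zz}(\xi;\bm a)\,\dd\xi\Big)^{-1}-a_z .
\end{gather}
The SE of block OAMP starts from $\bm a^0=\bm 1$ and reads
\begin{equation}\label{SE}
\text{LE: }\ \gamma_z^t=\Gamma_z(\bm a^t),\qquad
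\text{NLE: }\ a_z^{t+1}=\Omega(\gamma_z^t),\qquad
\mathcal E_t=\frac1L\int_0^1\tr\,\bm C(\xi;\bm a^t)\,\dd\xi .
\end{equation}
To describe a finite dictionary, let $1/\Omega_J(\gamma)$ be the squared $L^2$ distance from $X_0$ to
\[
\mathcal D_J=\mathrm{span}\{g_j(R)-\E\{\partial_0g_j(R)\}R_0:j\le J\}.
\]

\begin{lemma}\label{lem:maps}
(i) Each $\Gamma_z$ is nondecreasing in every coordinate. Both $\Gamma_z$ and $\bm C$ extend continuously to $[1,\infty]^L$.

(ii) Each $\Omega_J$ is continuous from $(0,\infty)$ to $[1,\infty)$, and $\Omega_J\uparrow\Omega$ pointwise. In particular, $\Omega$ is left-continuous.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:maps}.
\end{IEEEproof}

\begin{theorem}\label{thm:se}
Let Assumptions 1 and 2 hold. Fix $L$ and $\bm O$ with $\Gamma_z(\bm 1)>0$ for all $z$; this is automatic for $L=1$. For every $t$,
\begin{equation}
\lim_{J\to\infty}\lim_{n\to\infty}\frac1N\|\hat{\bm x}^t-\bm x\|^2=\mathcal E_t ,
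\end{equation}
where the inner limit is in probability and is deterministic. The precisions in \eqref{SE} are nondecreasing in $t$, and $\mathcal E_t$ decreases to a limit $\mathcal E_\infty$. For $L=1$, the limit $(a^\infty,\gamma^\infty)$ is the smallest solution, so \eqref{replica} holds and $\mathcal E_\infty=m(\gamma^\infty)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:se}.
\end{IEEEproof}

\section{Optimal Structure for Block OAMP}
We now choose $\bm O$. The choice depends only on $\mu$ and two integers $k$ and $L$.

\subsection{The Coupling Matrix}
Let $\theta$ be uniform on $[-\pi,\pi]$. For a bounded, real, even function $\varphi$, let $\bm T(\varphi)$ be the Toeplitz operator on $\ell^2(\mathbb Z)$ with entries $\E\{\varphi(\theta)\cos((z-z')\theta)\}$. Under the Fourier transform it is multiplication by $\varphi$. Let $\bm T_L(\varphi)$ be its principal submatrix on $\{1,\dots,L\}$. We use two theorems of Szeg\H{o} \cite{GS}.
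\begin{itemize}
\item[(S1)] The empirical eigenvalue law of $\bm T_L(\varphi)$ converges weakly to the law of $\varphi(\theta)$ as $L\to\infty$.
\item[(S2)] If $\inf\varphi>0$, the infimum of $\bm u^\T\bm T(\varphi)\bm u$ over $\bm u$ supported on $z\ge0$ with $u_0=1$ is $\exp\E\log\varphi(\theta)$. The same holds for $z\le0$.
\end{itemize}

For $k\ge2$, put
\begin{equation}
Y_k(\theta)=\sqrt{\frac2k}\sum_{j=1}^k\cos(k^j\theta),\qquad
\varphi_k(\theta)=Q\Big(H_k(Y_k(\theta))-\frac1k\Big)-\frac1k ,
\end{equation}
where $H_k$ is the distribution function of $Y_k(\theta)$. It is continuous, so $H_k(Y_k)$ is uniform on $[0,1]$. We define $\bm O$ by the eigendecomposition
\begin{equation}\label{O}
\bm T_L(\varphi_k)=\bm O\,\diag(\beta_1,\dots,\beta_L)\,\bm O^\T,\qquad\beta_1\le\dots\le\beta_L .
\end{equation}
The next two lemmas are the properties of this choice that we need.

\begin{lemma}\label{lem:dom}
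There is $L_0(k)$, depending only on $k$ and $\mu$, such that $\bm B(\xi)\succeq\bm T_L(\varphi_k)$ for all $L\ge L_0(k)$ and all $\xi\in(0,1)$.
\end{lemma}

\begin{lemma}\label{lem:flat}
Fix $\rho>0$, $\zeta\ge0$ and $\bar a\in[1,\infty)$. Let $\epsilon_k$ be the supremum of
\[
\big|[(\bm D+\rho\bm T(\varphi_k)+\zeta\bm I)^{-1}]_{zz'}\big|
\]
over $z\ne z'$ and all diagonal $\bm D$ with entries in $[1,\bar a]$. Then $\epsilon_k\to0$ as $k\to\infty$.
\end{lemma}
\begin{IEEEproof}
Both lemmas are proved in Appendix~\ref{app:design}.
\end{IEEEproof}

\subsection{Optimality of Block OAMP}
Let $\MMSE_N=\E\|\bm x-\E\{\bm x|\bm y,\bm A\}\|^2/N$. This is the error of the best estimator that knows the source law and has unlimited computation.

\begin{theorem}\label{thm:main}
Let Assumptions 1 and 2 hold. For each $k$, choose any $L\ge L_0(k)$, and define $\bm A$ by \eqref{matrix} and \eqref{O}. For every $\sigma>0$, Theorem~\ref{thm:se} applies for all large $k$, and the following hold.

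(i) The stationary values of the SE satisfy
\[
\liminf_{k\to\infty}\min_za_z^\infty\ge a^-,\qquad \limsup_{k\to\infty}\mathcal E_\infty\le G(a^-).
\]

(ii) The mutual information and the MMSE satisfy
\[
\lim_{k\to\infty}\limsup_{n\to\infty}\Big|\frac1NI(\bm x;\bm y|\bm A)-\min F\Big|=0,\qquad
\liminf_{k\to\infty}\liminf_{n\to\infty}\MMSE_N\ge G(a^+).
\]

(iii) If $F$ has a unique global minimizer $a^\star$, as it does for all but countably many $\sigma$, then
\begin{equation}
\lim_{k\to\infty}\mathcal E_\infty=G(a^\star),\qquad
\lim_{k\to\infty}\limsup_{n\to\infty}|\mathcal E_\infty-\MMSE_N|=0 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

We add three comments.
\begin{enumerate}
\item The limits are taken in the order $n,J,t,k$. One family of matrices and algorithms serves all sources. The parameter values needed for a given accuracy may depend on the source and on $\sigma$.
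\item A channel matrix known to the transmitter can be put in the form \eqref{matrix} by an orthogonal precoder. The theorem thus applies to any sequence of such channels that satisfies Assumption 2.
\item The mechanism is as follows. Truncating a Toeplitz operator has the same effect as revealing the blocks outside $\{1,\dots,L\}$, so high precision starts at the ends and moves inward. The front can stall only if the potential difference across it is at most the deficit in Hadamard's determinant inequality for a certain matrix. Lemma~\ref{lem:flat} makes this deficit vanish.
\end{enumerate}

\section{Examples}
\subsection{Partial Orthogonal Matrix}
Let $M/N\to\alpha\in(0,1]$. Matrices with $\bm{AA}^\T=(N/M)\bm I$ have limiting spectrum $\mu_0=(1-\alpha)\delta_0+\alpha\delta_{1/\alpha}$. Let $\mu_1\ne\mu_0$ be any other compactly supported spectrum with mean one and mass at least $1-\alpha$ at zero. We mark the corresponding functions by subscripts.

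\begin{proposition}
For an IID source and any $\sigma>0$, let $a_0$ minimize $F_0$ and let $a_1$ minimize $F_1$. Then $G_0(a_0)<G_1(a_1)$.
\end{proposition}
\begin{IEEEproof}
Both minimizers are finite by Lemma~\ref{lem:pot}(iii). The derivative of $2(F_0-F_1)$ in $w=1/a$ is $\E_0\{\lambda/(1+\lambda w)\}-\E_1\{\lambda/(1+\lambda w)\}$. It is positive for $w>0$ by Jensen's inequality. Minimality gives $(F_0-F_1)(a_0)\le(F_0-F_1)(a_1)$, so $a_0\ge a_1$. Jensen's inequality then gives $G_0(a_0)\le G_0(a_1)<G_1(a_1)$.
\end{IEEEproof}

Take $\mu_1$ to be the spectrum of an IID Gaussian matrix. For large $k$, block OAMP with orthogonal rows then has strictly smaller error than the Gaussian replica value reached by coupled AMP. This holds at the same rate and power, for every IID prior and every noise level. A related comparison for uncoupled algorithms is in \cite{MYP}.

\subsection{Small Noise}
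\begin{proposition}\label{prop:dim}
If $\alpha=\mu((0,\infty))$ exceeds $\limsup_{\gamma\to\infty}2\mathcal I(\gamma)/\log\gamma$, then $G(a^-)\to0$ as $\sigma\to0$.
\end{proposition}
\begin{IEEEproof}
Taking $\gamma=0$ in \eqref{pot} gives $F(a)\ge(\alpha/2-o(1))\log\rho$, uniformly for bounded $a$. Since $m(\gamma)\le1/\gamma$, we have $\mathcal I(\gamma)\le\mathcal I(\rho)+\frac12\log(1+\gamma/\rho)$ for all $\gamma$. Hence $F(\rho)\le\mathcal I(\rho)+\frac12\E\log(1+d)$. It follows that $a^-\to\infty$, and $G(a^-)\le1/a^-$.
\end{IEEEproof}

The threshold is zero for every source on a finite alphabet. For a Bernoulli--Gaussian source it is the sparsity level, as in the result of \cite{DJM} for known IID priors. Here the source may be unknown and have memory, and the singular values are prescribed.

\section{Conclusions}
The optimality suggested by Theorem~\ref{thm:MP} can be realized for every bounded spectrum and every ergodic source of finite variance, with no uniqueness assumption on the fixed point and no knowledge of the source law. Only the right singular vectors have to be designed. Our coupling was chosen for ease of proof and needs very large $L$. Practical couplings and finite-length bounds are left open.

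\appendices
\section{Proof of Lemma~\ref{lem:pot}}\label{app:pot}
Put $w=1/a\in[0,1]$. Then
\begin{equation}\label{split}
F=f(w)+\tfrac12\E\log(1+\lambda w),\qquad f(w)=\sup_{\gamma\ge0}\{\mathcal I(\gamma)-\tfrac12\log(1+\gamma w)\}.
\end{equation}

(i) Since $\Omega\ge1$, we have $\mathcal I(\gamma)\le\frac12\log(1+\gamma)$, and so $0\le f(w)\le\frac12\log(1/w)$. The function $f$ is convex and lower semicontinuous on $[0,1]$, hence continuous into $[0,\infty]$. By \eqref{split}, $\min F$ is concave in $\rho$, so it is differentiable outside a countable set. At a point of differentiability, its derivative equals $\frac12\E\{dw/(1+\rho dw)\}$ for every minimizer $w$. This expression is strictly increasing in $w$, so the minimizer is unique.

(ii) Let $\Theta(\gamma,w)$ be the expression in braces in \eqref{pot}. For almost every $\gamma$,
\begin{equation}\label{dgamma}
2\partial_\gamma\Theta=\frac1{\Omega(\gamma)+\gamma}-\frac1{a+\gamma}.
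\end{equation}
The first claim follows because $\Omega$ is nondecreasing. Next, with $\Gamma$ and $G$ evaluated at $1/w$, we have $\E\{\lambda/(1+\lambda w)\}=\Gamma/(1+\Gamma w)$. Therefore
\[
\E\log(1+\lambda w)-\log(1+\Gamma w)=\int_0^G\mathcal R(-u)\,\dd u-\Gamma G,
\]
as both sides vanish at $w=0$ and have derivative $-G\,\dd\Gamma/\dd w$. This gives \eqref{free}.

(iii) Let $a_*$ be a minimizer and $\gamma_*=\Gamma(a_*)>0$. We have
\[
2\partial_w\Theta=\frac{\Gamma}{1+\Gamma w}-\frac{\gamma}{1+\gamma w}.
\]
Suppose $\Omega(\gamma_*)<a_*$, and choose $\gamma_1>\gamma_*$ with $\Omega(\gamma_1)<a_*$. For $a$ near $a_*$, \eqref{dgamma} lets us restrict the supremum to $\gamma\ge\gamma_1$. There $\partial_w\Theta$ is bounded above by a negative constant. A small increase of $w$ then lowers $F$, a contradiction. If $\Omega(\gamma_*)>a_*$, choose $\gamma_1<\gamma_*$ with $\Omega(\gamma_1)>a_*$, restrict to $\gamma\le\gamma_1$, and decrease $w$ instead.

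\section{Proof of Lemma~\ref{lem:maps}}\label{app:maps}
\subsection{The LE}
For symmetric $\bm K$ with $\diag(\bm a)+\bm K$ positive definite, define the Schur complement
\begin{equation}\label{schur}
S_z(\bm a;\bm K)=\inf_{u_z=1}\Big\{\bm u^\T\bm K\bm u+\sum_{z'\ne z}a_{z'}u_{z'}^2\Big\}
=\frac1{[(\diag(\bm a)+\bm K)^{-1}]_{zz}}-a_z .
\end{equation}
It does not depend on $a_z$, and it is nondecreasing in $\bm K$ and in the other coordinates of $\bm a$. With $S_z=S_z(\bm a;\rho\bm B(\xi))$ we have $C_{zz}=1/(a_z+S_z)$. So $\Gamma_z$ is nondecreasing in $a_{z'}$ for $z'\ne z$. Its derivative in $a_z$ is $\int C_{zz}^2/(\int C_{zz})^2-1\ge0$. Moreover,
\begin{equation}\label{avg}
\Gamma_z(\bm a)=\frac{\int_0^1S_z(1+S_z/a_z)^{-1}\dd\xi}{\int_0^1(1+S_z/a_z)^{-1}\dd\xi}\ \ge\ \inf_\xi S_z .
\end{equation}
For $\bm W=\diag(\bm a)^{-1/2}$ and $\bm K\succeq\bm 0$, we have $(\diag(\bm a)+\bm K)^{-1}=\bm W(\bm I+\bm{WKW})^{-1}\bm W$, which is continuous on $[1,\infty]^L$. Applying this to the full matrix, and to the matrix with index $z$ deleted, extends $\bm C$ and $S_z$. Then \eqref{avg} extends $\Gamma_z$.

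\subsection{The NLE}
Every finite window of $R$ has a positive density. Hence $R_0,g_1(R),\dots,g_J(R)$ are linearly independent in $L^2$, and the generators of $\mathcal D_J$ have an invertible Gram matrix. All inner products involved are continuous in $\gamma$. Given a finite window of $R$, the law of $X_0$ is equivalent to its prior and so is not a point mass. Thus $\Omega_J$ is finite and continuous. Also $\Omega_J\ge1$, since $0\in\mathcal D_J$.

Let $V=R_0-X_0$. By Gaussian integration by parts, $\mathcal D_J$ is the kernel of the functional $\eta\mapsto\E\{\eta V\}$ on $\mathrm{span}\{R_0,g_1(R),\dots,g_J(R)\}$. Consequently $R_0$ and $X_0$ have the same projection $\eta_J$ onto $\mathcal D_J$, and
\begin{equation}\label{blind}
\E(R_0-\eta_J)^2=1/\gamma+1/\Omega_J(\gamma).
\end{equation}

By uniqueness of Fourier transforms and martingale convergence, the $g_j(R)$ span a dense subspace of $L^2(\sigma(R))$. The functional above is continuous and nonzero at $R_0$. So $\bigcup_J\mathcal D_J$ is dense in its kernel in $L^2(\sigma(R))$.

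Let $\hat X=\E\{X_0|R\}$ and $m=m(\gamma)$. The kernel has normal vector $\E\{V|R\}=R_0-\hat X$, whose squared norm is $1/\gamma-m>0$. Also $\E\{\hat XV\}=\E\{(\hat X-X_0)(R_0-X_0)\}=m$. The squared distance from $X_0$ to the kernel is therefore
\[
m+\frac{m^2}{1/\gamma-m}=\frac1{\Omega(\gamma)}.
\]
This proves $\Omega_J\uparrow\Omega$. As a supremum of continuous functions, $\Omega$ is lower semicontinuous. Being nondecreasing, it is left-continuous.

\section{Proof of Theorem~\ref{thm:se}}\label{app:se}
\subsection{One Multiplication by a Haar Matrix}
Suppose that, given a $\sigma$-field $\mathcal G$, the $\bm U_z$ are independent and each is Haar subject to known values of $\bm U_z^\T$ on a subspace $\mathcal S_z$ of bounded dimension. This holds initially with $\mathcal G=\sigma(\bm x,\bm\nu)$ and $\mathcal S_z=\{\bm 0\}$.

Let $\bm u$ be $\mathcal G$-measurable, with $\|\bm u\|^2/n\to1$ and with projection onto $\mathcal S_z$ that is $\simeq\bm 0$. The image under $\bm U_z^\T$ of its remaining component is conditionally uniform on a sphere in $(\bm U_z^\T\mathcal S_z)^\perp$. Give this image an independent chi-distributed length, and add an independent standard Gaussian vector in $\bm U_z^\T\mathcal S_z$. We obtain a standard Gaussian vector $\tilde{\bm\chi}$, independent of $\mathcal G$, with
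\begin{equation}\label{haar}
\bm U_z^\T\bm u\simeq\tilde{\bm\chi}.
\end{equation}
The conditional Haar property persists when $\tilde{\bm\chi}$ is added to $\mathcal G$ and $\bm u$ to $\mathcal S_z$. We call this step a query. A query in the other direction gives $\bm U_z\tilde{\bm u}\simeq\bm\chi$ in the same way.

\subsection{SE for a Fixed Dictionary}
In this subsection, $a_z^t$ and $\gamma_z^t$ are given by \eqref{SE} with $\Omega_J$ in place of $\Omega$. They are finite and positive. Let $\bm q^t=\bm s^t-\bm x$ and $\bm h^t=\bm r^t-\bm x$ be the input and output errors of the LE. A tilde on these vectors denotes multiplication by $\bm U_z^\T$ in each block.

We show by induction that the empirical precisions converge in probability to $a_z^t$ and $\gamma_z^t$, and that the following hold in each block.
\begin{itemize}
\item[(a)] Up to $\simeq$, $\tilde{\bm q}_z^t$ is a deterministic linear combination of that block's vectors $\tilde{\bm\chi}$, with variance $1/a_z^t$ per entry.
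\item[(b)] Up to $\simeq$, $\bm h_z^t$ is a deterministic linear combination of that block's vectors $\bm\chi$, with variance $1/\gamma_z^t$ per entry.
\end{itemize}
The \emph{ideal} output of the LE or NLE is obtained by using these Gaussian combinations as input errors and replacing empirical coefficients by their limits. We query only deterministic linear combinations of ideal output errors. We also maintain that the queried vectors $\bm u$ and $\bm U_z\tilde{\bm u}$, which span $\mathcal S_z$, have Gram matrix $n(\bm I+o(1))$. The induction starts by querying $\bm q_z^0=-\bm x_z$.

\emph{From (a) to (b).} In the rotated coordinates, $\bm A^\T\bm A$ is the direct sum over $i\le n$ of the matrices $\bm B_i=\bm O\,\diag(d_{(\ell-1)n+i})_{\ell=1}^L\bm O^\T$. They are bounded, and $\bm B_{\lceil\xi n\rceil}\to\bm B(\xi)$ for almost every $\xi$. Collect the $i$th entries of the $L$ blocks in a vector marked $(i)$. The ideal rotated error of $\hat{\bm x}^t$ is
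\begin{equation}\label{err}
\bm\varepsilon_{(i)}=\bm C_i\big(\diag(\bm a^t)\tilde{\bm q}_{(i)}+\bm\nu_{(i)}'\big),\qquad \bm C_i=(\diag(\bm a^t)+\rho\bm B_i)^{-1},
\end{equation}
where the noise terms $\bm\nu_{(i)}'\sim\mathcal N(\bm 0,\rho\bm B_i)$ are independent of each other and of all the $\tilde{\bm\chi}$. By (a), the $\bm\varepsilon_{(i)}$ are independent centered Gaussian vectors. Their covariance, and their cross-covariance with $\tilde{\bm q}_{(i)}$, both equal $\bm C_i$. The law of large numbers gives the formula for $\mathcal E_t$.

The ideal version of $\tilde{\bm h}_z^t$ is $(\bm\varepsilon_z-a_z^tc_z\tilde{\bm q}_z)/(1-a_z^tc_z)$, with $c_z=\int C_{zz}$. It is $\simeq\tilde{\bm h}_z^t$, because the LE is continuous in its coefficients in operator norm. Its mean square tends to $c_z/(1-a_z^tc_z)=1/\gamma_z^t$. The coefficient of $\tilde q_{z,i}$ in its $i$th entry is proportional to $(\bm C_i)_{zz}-c_z$, whose average tends to zero. Hence its normalized inner product with every $\tilde{\bm\chi}$ of block $z$ tends to zero. Its normalized inner products with the earlier queries $\tilde{\bm u}$ converge to constants, again by the law of large numbers.

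Subtract the combination of earlier queries $\tilde{\bm u}$ given by these constants. By the Gram matrix property, the projection of the remainder onto $\bm U_z^\T\mathcal S_z$ is $\simeq\bm 0$. The mean square of the remainder has a deterministic limit. If this limit is zero, make no query. Otherwise, divide by its square root and query the result. In both cases (b) follows, and the Gram matrix property is preserved.

\emph{From (b) to (a).} The Gaussian vectors are independent of $\bm x$, and an ergodic process joined with an independent IID process is ergodic. The functions $g_j$ and $\partial_0g_j$ are bounded and Lipschitz, and the cyclic boundary affects boundedly many entries. So the ergodic theorem shows that the regression coefficients in \eqref{NLE} converge to those of $\eta_J$. Thus $\bm q_z^{t+1}$ is $\simeq$ its ideal version, which has entries of the form $\eta_J(R)-X_0$ and mean square tending to $1/\Omega_J(\gamma_z^t)$. By \eqref{blind}, the new empirical precision tends to $\Omega_J(\gamma_z^t)$.

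Since $\E\,\partial_0\eta_J=0$, Gaussian integration by parts shows that the normalized inner product of this error with every $\bm\chi$ of block $z$ tends to zero. Its normalized inner products with earlier queries $\bm u$ converge by the ergodic theorem. Subtracting and querying as above proves (a) for $t+1$.

\subsection{Large Dictionaries and Monotonicity}
Now write $\bm a^{t,J},\bm\gamma^{t,J}$ for the recursion with $\Omega_J$, and $\bm a^t,\bm\gamma^t$ for \eqref{SE}. By Lemma~\ref{lem:maps} and induction, $\bm a^{t,J}\le\bm a^t$. Suppose $\bm a^{t,J}\to\bm a^t$. Then $\bm\gamma^{t,J}\to\bm\gamma^t$, and for every $J_0$,
\[
\liminf_{J\to\infty}\Omega_J(\gamma_z^{t,J})\ge\Omega_{J_0}(\gamma_z^t).
\]
Letting $J_0\to\infty$ gives $\bm a^{t+1,J}\to\bm a^{t+1}$. The errors converge by continuity of $\bm C$.

Since $\bm a^1\ge\bm 1=\bm a^0$ and both maps are nondecreasing, the precisions are nondecreasing in $t$, and $\mathcal E_t$ is nonincreasing. Continuity of $\Gamma_z$ and left-continuity of $\Omega$ show that the limit is a fixed point. By induction it lies below every other fixed point.

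\section{Proofs of Lemmas~\ref{lem:dom} and \ref{lem:flat}}\label{app:design}
\subsection{Domination of the Toeplitz Matrix}
It suffices to show $\beta_\ell\le Q(u)$ for $u=(\ell-1)/L$. If $u>1-1/k$, then $\beta_\ell\le\sup\varphi_k\le Q(u)$. Otherwise, $\Pr\{\varphi_k\le Q(u)-1/k\}\ge u+1/k$. By (S1), for all large $L$ the L\'evy distance between the eigenvalue law and the law of $\varphi_k$ is below $1/(2k)$. The fraction of eigenvalues not exceeding $Q(u)$ is then at least $u+1/(2k)$. This is at least $\ell/L$ once $L\ge2k$.

\subsection{Decay of the Off-diagonal Entries}
The entries of $\bm T(Y_k^p)$ are $(2k)^{-p/2}$ times numbers of $p$-step walks with steps $\pm k^j$, $j\le k$. In particular, they are nonnegative. For $k>2p$, two such walks from the origin have the same endpoint exactly when the corresponding nearest-neighbor walks in $\mathbb Z^k$ do.

The number of closed walks is zero for odd $p$, and $(p-1)!!\,(2k)^{p/2}(1+o(1))$ for even $p$. So $Y_k$ converges in moments, and hence in law, to a standard Gaussian variable $Y$. This is a simple case of the lacunary central limit theorem \cite{SZ}.

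A walk to a given nonzero point has at least one step along an axis in the support of that point. Every other axis it uses is used at least twice. There are thus $O_p(k^{(p-1)/2})$ such walks, and
\begin{equation}\label{walk}
\sup_{z\ne z'}[\bm T(Y_k^p)]_{zz'}=O_p(k^{-1/2}).
\end{equation}

Let $H$ be the distribution function of $Y$. Since $H_k\to H$ uniformly, and $Q$ is bounded and continuous almost everywhere, every polynomial $\pi$ satisfies
\begin{equation}\label{approx}
\|\varphi_k-\pi(Y_k)\|_{L^4}\to\|Q(H(Y))-\pi(Y)\|_{L^4}.
\end{equation}
The right side can be made arbitrarily small, because polynomials are dense in $L^4$ of the Gaussian measure.

Consider the vectors
\[
\bm u=\bm D_p\bm T(\varphi_k)\bm D_{p-1}\cdots\bm T(\varphi_k)\bm D_0\bm e_z,
\]
where the $\bm D_j$ are diagonal with norm at most one. We claim that for each $p$ and $\delta>0$ there is a polynomial $P$ with nonnegative coefficients with the following property. For all large $k$, every such $\bm u$ is within $\ell^2$ distance $\delta$ of a vector $\bm u'$ that satisfies
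\[
|\bm u'|\le\bm T(P(Y_k))\bm e_z\quad\text{entrywise}.
\]

For $p=0$, take $P=1$. Suppose the claim holds for $p$. The Fourier transform of $\bm u'$ satisfies
\[
\|\widehat{\bm u'}\|_{L^4}^2=\|\bm u'*\bm u'\|_{\ell^2}\le\|P(Y_k)\|_{L^4}^2,
\]
and the right side is bounded in $k$. By H\"older's inequality,
\[
\|\bm T(\varphi_k)\bm u-\bm T(\pi(Y_k))\bm u'\|\le(d_{\max}+1)\delta+\|\varphi_k-\pi(Y_k)\|_{L^4}\|P(Y_k)\|_{L^4}.
\]
Choose $\delta$ first, which fixes $P$, and then choose $\pi$ by \eqref{approx}. This makes the bound arbitrarily small for large $k$. Let $|\pi|$ be $\pi$ with its coefficients replaced by their absolute values. Then $\bm D_{p+1}\bm T(\pi(Y_k))\bm u'$ is dominated entrywise by $\bm T((|\pi|P)(Y_k))\bm e_z$. The claim follows for $p+1$.

By the claim and \eqref{walk}, the entries of $\bm u$ away from $z$ tend to zero uniformly, for each fixed $p$. Finally, let $\bm M=\bm D+\rho\bm T(\varphi_k)+\zeta\bm I$. For $k\ge2\rho$ we have $\frac12\bm I\preceq\bm M\preceq c\bm I$, with $c=\bar a+\rho d_{\max}+\zeta$. The series $\bm M^{-1}=c^{-1}\sum_{j\ge0}(\bm I-\bm M/c)^j$ converges uniformly in $k$ and $\bm D$. Each term is a finite combination, with bounded coefficients, of products of the kind just treated. Hence $\epsilon_k\to0$.

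\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The converse needs a slightly larger model. For $\rho>0$ and $\zeta\ge0$, we observe $\sqrt\rho\,\bm{Ax}$ and $\sqrt\zeta\,\bm x$ in independent standard Gaussian noise. The stacked matrix has the form \eqref{matrix} with the same $\bm U$. So Lemma~\ref{lem:pot}(ii), Lemma~\ref{lem:maps} and Theorem~\ref{thm:se} apply with $\lambda=\rho d+\zeta$, and with $\rho\bm B(\xi)+\zeta\bm I$ in place of $\rho\bm B(\xi)$. We prove (i) in this model. The original problem is $\zeta=0$.

\subsection{A Comparison System}
There is nothing to prove about $\bm a^\infty$ if $a^-=1$. Otherwise, fix $a_0\in[1,a^-)$. By continuity of $F$, choose a finite $\bar a>a_0$ with
\begin{equation}\label{gap}
F(\bar a)<\min_{1\le a\le a_0}F(a).
\end{equation}
Let $\psi_k=\rho\varphi_k+\zeta$ and $\bm K=\bm T(\psi_k)$, with $k\ge2\rho$. The functions $\psi_k$ are uniformly bounded and converge in law to $\lambda$. Formula \eqref{schur} also holds on $\ell^2(\mathbb Z)$, and
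\[
S_z(\bm 1;\bm K)=\big(\E(1+\psi_k)^{-1}\big)^{-1}-1\to\Gamma(1)>0.
\]
Take $k$ large enough that this quantity is positive.

Define profiles $\bm b^t$ on $\mathbb Z$ by $b_z^t=\bar a$ for $z\le0$ and
\[
b_z^0=1,\qquad b_z^{t+1}=\min\{\bar a,\ \Omega(S_z(\bm b^t;\bm K))\}\qquad(z\ge1).
\]
By monotonicity and shift invariance, $b_z^t$ is nondecreasing in $t$ and nonincreasing in $z$.

Suppose $a_z^t\ge b_z^t$ for $1\le z\le L$, as is true at $t=0$. Equation \eqref{avg} and Lemma~\ref{lem:dom} give
\[
\Gamma_z(\bm a^t)\ge S_z\big((b_1^t,\dots,b_L^t);\bm T_L(\psi_k)\big)\ge S_z(\bm b^t;\bm K).
\]
The last inequality holds because the infimum in \eqref{schur} is taken over a larger set. Thus $\Gamma_z(\bm 1)>0$, so Theorem~\ref{thm:se} applies, and by induction $a_z^t\ge b_z^t$ for all $t$.

Let $\bm b=\lim_t\bm b^t$ and $\underline b=\lim_{z\to\infty}b_z$. Then $\min_za_z^\infty\ge\underline b$, and we must show $\underline b>a_0$. Put
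\[
\bm M=\diag(\bm b)+\bm K,\qquad\bm P=\bm M^{-1},\qquad\gamma_z=S_z(\bm b;\bm K),\qquad\Delta_z=b_{z-1}-b_z\ge0 .
\]
Note that $P_{zz}=1/(b_z+\gamma_z)$ and $\sum_z\Delta_z\le\bar a$.

We will use the following fact several times. If symmetric operators lie between $\frac12\bm I$ and $c\bm I$ and converge strongly, then so do their inverses. It gives $S_z(\bm b^t;\bm K)\uparrow\gamma_z$. If $\Delta_z>0$, then $z\ge1$ and $b_z<\bar a$. Left-continuity of $\Omega$ therefore yields
\begin{equation}\label{fp}
b_z=\Omega(\gamma_z)\quad\text{whenever }\Delta_z>0 .
\end{equation}

\subsection{Shifting the Profile}
Write $2F(a)=\phi(a)+\E\log(a+\lambda)$, where $\phi(a)=\sup_\gamma\{2\mathcal I(\gamma)-\log(a+\gamma)\}$. If $\Delta_z>0$, then \eqref{fp} and Lemma~\ref{lem:pot}(ii) show that $\gamma_z$ attains $\phi(b_z)$. Using the same $\gamma_z$ as a trial value in $\phi(b_{z-1})$ gives
\[
\phi(b_{z-1})-\phi(b_z)\ge-\log\frac{b_{z-1}+\gamma_z}{b_z+\gamma_z}=-\log(1+\Delta_zP_{zz}).
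\]
This is trivial when $\Delta_z=0$. Summing over $z$,
\begin{equation}\label{side1}
\phi(\bar a)-\phi(\underline b)\ge-\sum_z\log(1+\Delta_zP_{zz}).
\end{equation}

For the other part of $F$, let $\bm\Delta=\diag(\Delta_z)$, and mark principal submatrices by intervals. The operator $\bm M+\bm\Delta$ is $\bm M$ shifted by one index. Hence
\[
\frac{\det(\bm M+\bm\Delta)_{[-p,p]}}{\det\bm M_{[-p,p]}}
=\frac{\det\bm M_{[-p-1,p-1]}/\det\bm M_{[-p,p-1]}}{\det\bm M_{[-p,p]}/\det\bm M_{[-p,p-1]}} .
\]
The numerator on the right is the reciprocal of the first diagonal entry of $(\bm M_{[-p-1,p-1]})^{-1}$. Move the first index to the origin and extend the matrix by the identity. As $p\to\infty$, it converges strongly to the restriction of $\bm T(\bar a+\psi_k)$ to $z\ge0$. By (S2), the numerator tends to $\exp\E\log(\bar a+\psi_k)$. The same argument at the last index shows that the denominator tends to $\exp\E\log(\underline b+\psi_k)$.

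The left side equals $\det(\bm I+\bm X)$, where $\bm X=\bm\Delta^{1/2}(\bm M_{[-p,p]})^{-1}\bm\Delta^{1/2}\succeq\bm 0$ on $[-p,p]$. Every positive semidefinite $\bm X$ satisfies
\begin{equation}\label{had}
\log\det(\bm I+\bm X)\ge\sum_z\log(1+X_{zz})-\frac12\sum_{z\ne z'}X_{zz'}^2 .
\end{equation}
To see this, move linearly from the diagonal part of $\bm I+\bm X$ to $\bm I+\bm X$. The log-determinant has derivative zero at the start. Its second derivative is at least $-\sum_{z\ne z'}X_{zz'}^2$, because every matrix on the segment is $\succeq\bm I$.

As $p\to\infty$, $X_{zz'}\to\sqrt{\Delta_z\Delta_{z'}}P_{zz'}$, and $|X_{zz'}|\le2\sqrt{\Delta_z\Delta_{z'}}$. Dominated convergence and Lemma~\ref{lem:flat} give
\begin{equation}\label{side2}
\E\log\frac{\bar a+\psi_k}{\underline b+\psi_k}\ge\sum_z\log(1+\Delta_zP_{zz})-\frac{\bar a^2\epsilon_k^2}2 .
\end{equation}

Add \eqref{side1} and \eqref{side2}. The sums cancel. Since $\E\log(a+\psi_k)\to\E\log(a+\lambda)$ uniformly on $[1,\bar a]$, we obtain
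\[
F(\underline b)\le F(\bar a)+o(1)\qquad(k\to\infty).
\]
By \eqref{gap}, $\underline b>a_0$ for all large $k$. As $a_0<a^-$ was arbitrary, $\liminf_k\min_za_z^\infty\ge a^-$. If all $a_z^\infty\ge a$, then
\begin{equation}\label{Cbound}
\bm C(\xi;\bm a^\infty)\preceq((a+\zeta)\bm I+\rho\bm B(\xi))^{-1}.
\end{equation}
Taking traces gives $\mathcal E_\infty\le G(a)$, which completes (i).

\subsection{The Converse}
Let $I_N(\rho,\zeta)$ be the mutual information of the larger model given $\bm A$, divided by $N$. Let $\bar{\bm x}$ be the posterior mean in that model. By the I-MMSE relation,
\[
\partial_\rho I_N=\frac{\E\|\bm A(\bm x-\bar{\bm x})\|^2}{2N}\le\frac{d_{\max}}2,\qquad
\partial_\zeta I_N=\frac{\E\|\bm x-\bar{\bm x}\|^2}{2N}\le\frac12 .
\]
Replacing $\bar{\bm x}$ by any other estimator can only increase these errors. We use the output of block OAMP, set to zero if its norm exceeds $3\sqrt N$. This modification occurs with vanishing probability. It makes the normalized squared errors uniformly integrable, because $\|\bm x\|^2/N$ is so. By \eqref{err}, the two normalized errors converge to $L^{-1}\int\tr(\bm{BC})\,\dd\xi$ and $L^{-1}\int\tr\,\bm C\,\dd\xi$. Letting $J\to\infty$ and then $t\to\infty$ gives, at $\zeta=0$,
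\begin{equation}\label{upper}
\limsup_{n\to\infty}\MMSE_N\le\mathcal E_\infty .
\end{equation}
From now on, $\limsup$ and $\liminf$ are taken first in $n$ and then in $k$. Part (i) and \eqref{Cbound} give, for all $\rho>0$ and $\zeta\ge0$,
\begin{equation}\label{deriv}
\limsup\partial_\rho I_N\le\frac12\E\frac d{a^-+\lambda},\qquad
\limsup\partial_\zeta I_N\le\frac12\E\frac1{a^-+\lambda},
\end{equation}
where $a^-$ and $\lambda$ depend on $(\rho,\zeta)$.

Let $I_*(\rho,\zeta)=\min F$. By \eqref{split}, $I_*$ is concave and Lipschitz on $[0,\infty)^2$, and $I_*(0,0)=0$. Wherever a partial derivative of $I_*$ exists, it equals the partial derivative of $F$ at any minimizer, which is the corresponding right side in \eqref{deriv}. Put $\Lambda_N=I_N-I_*$, so that $\Lambda_N(0,0)=0$. Integrating \eqref{deriv} with the reverse Fatou lemma gives
\begin{equation}\label{area}
\limsup\Lambda_N(\rho,0)\le0,\qquad
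\limsup\,[\Lambda_N(\rho,\zeta')-\Lambda_N(\rho,\zeta)]\le0\quad(0\le\zeta<\zeta').
\end{equation}
In particular, $\limsup\Lambda_N(\rho,\zeta)\le0$ for every $\zeta\ge0$.

For the reverse inequality, discard the first observation to get $\liminf I_N(\rho,\zeta')\ge\mathcal I(\zeta')$. On the other hand, evaluating $F$ at $a=\Omega(\zeta')$ and using Lemma~\ref{lem:pot}(ii) gives
\[
I_*(\rho,\zeta')\le\mathcal I(\zeta')+\frac12\E\log\Big(1+\frac{\rho d}{a+\zeta'}\Big)\le\mathcal I(\zeta')+\frac{\rho d_{\max}}{2\zeta'} .
\]
With \eqref{area}, this shows $\liminf\Lambda_N(\rho,\zeta)\ge-\rho d_{\max}/(2\zeta')$ for every $\zeta'>\zeta$. Letting $\zeta'\to\infty$, we conclude that $\Lambda_N(\rho,\zeta)\to0$ for every $\zeta\ge0$. The case $\zeta=0$ is the first claim of (ii).

The MMSE is nonincreasing in $\zeta$, so $\MMSE_N\ge2[I_N(\rho,\zeta)-I_N(\rho,0)]/\zeta$ for $\zeta>0$. Let $a_\zeta$ minimize $F$ at $(\rho,\zeta)$. Using $a_\zeta$ as a trial value at $(\rho,0)$,
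\[
\liminf\MMSE_N\ge\frac{2[I_*(\rho,\zeta)-I_*(\rho,0)]}\zeta
\ge\frac1\zeta\E\log\Big(1+\frac\zeta{a_\zeta+\rho d}\Big).
\]
By \eqref{split}, changing $\zeta$ to zero changes $F$ by at most $\zeta/2$. So every limit point of $a_\zeta$ as $\zeta\downarrow0$ minimizes $F$ at $(\rho,0)$, and is at most $a^+$. Hence $\liminf\MMSE_N\ge G(a^+)$, which completes (ii).

Part (iii) follows from (i), (ii), \eqref{upper} and Lemma~\ref{lem:pot}(i).

\begin{thebibliography}{99}
\bibitem{MP} J. Ma and L. Ping, ``Orthogonal AMP,'' \emph{IEEE Access}, 2017; arXiv:1602.06509.
\bibitem{TCVS} A. Tulino, G. Caire, S. Verd\'u, and S. Shamai, ``Support recovery with sparsely sampled free random matrices,'' \emph{IEEE Trans. Inf. Theory}, 2013.
\bibitem{RSF} S. Rangan, P. Schniter, and A. K. Fletcher, ``Vector approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem{Tak20} K. Takeuchi, ``Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements,'' \emph{IEEE Trans. Inf. Theory}, 2020.
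\bibitem{RP} G. Reeves and H. D. Pfister, ``The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact,'' arXiv:1607.02524.
\bibitem{BMDK} J. Barbier, N. Macris, M. Dia, and F. Krzakala, ``Mutual information and optimality of approximate message-passing in random linear estimation,'' \emph{IEEE Trans. Inf. Theory}, 2020.
\bibitem{BMMK} J. Barbier, N. Macris, A. Maillard, and F. Krzakala, ``The mutual information in random linear estimation beyond i.i.d. matrices,'' arXiv:1802.08963.
\bibitem{LFSW} Y. Li, Z. Fan, S. Sen, and Y. Wu, ``Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature,'' arXiv:2212.10624.
\bibitem{CMW} M. Celentano, A. Montanari, and Y. Wu, ``The estimation error of general first order methods,'' arXiv:2002.12903.
\bibitem{KMSSZ} F. Krzakala, M. M\'ezard, F. Sausset, Y. Sun, and L. Zdeborov\'a, ``Statistical-physics-based reconstruction in compressed sensing,'' \emph{Phys. Rev. X}, 2012.
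\bibitem{DJM} D. L. Donoho, A. Javanmard, and A. Montanari, ``Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, 2013.
\bibitem{YJNP} A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, ``A simple proof of Maxwell saturation for coupled scalar recursions,'' \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem{WW} C.-K. Wen and K.-K. Wong, ``Analysis of compressed sensing with spatially-coupled orthogonal matrices,'' preprint, 2014.
\bibitem{Tak24} K. Takeuchi, ``Orthogonal approximate message-passing for spatially coupled linear models,'' \emph{IEEE Trans. Inf. Theory}, 2024.
\bibitem{FSRS} A. K. Fletcher, M. Sahraee-Ardakan, S. Rangan, and P. Schniter, ``Rigorous dynamics and consistent estimation in arbitrarily conditioned linear systems,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{FPRSS} A. K. Fletcher, P. Pandit, S. Rangan, S. Sarkar, and P. Schniter, ``Plug-in estimation in high-dimensional linear inverse problems: A rigorous analysis,'' in \emph{Proc. NeurIPS}, 2018.
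\bibitem{MZB} Y. Ma, J. Zhu, and D. Baron, ``Approximate message passing algorithm with universal denoising and Gaussian mixture learning,'' \emph{IEEE Trans. Signal Process.}, 2016.
\bibitem{JP} S. Jalali and H. V. Poor, ``Universal compressed sensing for almost lossless recovery,'' \emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem{CYFCL} B. \c{C}akmak, H. Yan, A. Fengler, G. Caire, and L. Liu, ``An orthogonal approximate message passing framework for multiuser communications,'' arXiv:2606.26777.
\bibitem{XMY} Z. Xue, J. Ma, and X. Yuan, ``Denoising-based turbo compressed sensing,'' \emph{IEEE Access}, 2017.
\bibitem{MT} A. Montanari and D. Tse, ``Analysis of belief propagation for non-linear problems: The example of CDMA (or: How to prove Tanaka's formula),'' in \emph{Proc. IEEE ITW}, 2006.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, 2005.
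\bibitem{GS} U. Grenander and G. Szeg\H{o}, \emph{Toeplitz Forms and Their Applications}. Univ. California Press, 1958.
\bibitem{MYP} J. Ma, X. Yuan, and L. Ping, ``On the performance of turbo signal recovery with partial DFT sensing matrices,'' \emph{IEEE Signal Process. Lett.}, 2015.
\bibitem{SZ} R. Salem and A. Zygmund, ``On lacunary trigonometric series,'' \emph{Proc. Natl. Acad. Sci. USA}, 1947.
\end{thebibliography}
\end{document}
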